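# Coalition Size and the Price of Anarchy in Large Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problems in which $N$ participants with nonconvex preferences are coupled through a smooth convex cost of $M$ common goods. By the Shapley–Folkman lemma, a central coordinator can come within an additive constant of the optimum. We ask how large a group must be to do as well without a coordinator. Call a profile $k$-stable if no group of at most $k$ participants can lower the total cost. For $k\le N/3$, the worst-case loss of such a profile is of order $N\min\{1,M/k\}$.

We then consider independent random participants with finitely many actions, under upper and lower density bounds, strong convexity and bounded prices. For fixed $M$ and $k\ne2$, we prove that with high probability the worst $k$-stable profile loses
$$N^{\frac{M+2-2k}{M-2+2k}+o(1)}.$$
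The loss thus diverges when $k<M/2+1$, and it tends to zero when $k\ge3$ and $k>M/2+1$. Pairs are exceptional: for two-action participants whose density is bounded below over the whole range of impacts, the exponent is $M/(M+2)$. The upper bound for $k\ge3$ follows from a price formation theorem, which shows that stability forces all participants to respond almost optimally to one common linear price.

**Keywords:** nonconvex optimization, strong price of anarchy, Shapley–Folkman lemma, local search, hypergraph containers.

## 1 Introduction

Coordination in a large economic or engineering system is usually local. Two plants exchange operating schedules, or a few firms agree on which of them will install a filter. When decisions are lumpy, such small agreements may run out long before the system is efficient.

Consider the problem
$$\text{minimize }\Big\{F(x)=\sum_{i=1}^Np_i(x_i)+f(G(x))\Big\},\qquad G(x)=\sum_{i=1}^Ng_i(x_i),\qquad x_i\in\mathcal X_i. \tag{1}$$
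The sets $\mathcal X_i$ are compact, and the private costs $p_i$ and impacts $g_i:\mathcal X_i\mapsto\Re^M$ are continuous. Only the social cost $f$ is assumed to be convex and smooth.

Wang [21] showed that at an optimal dual price, some selection of best responses is within a constant of the optimal value $F^*$, however large $N$ is. Her examples show that other selections can be very poor, and her algorithm therefore relies on a coordinator who selects an action for everyone. This leaves open what happens between no coordination and complete coordination:

> How many participants must be able to act together before every outcome that they cannot improve is nearly optimal?

We call a profile $x$ *$k$-stable* if no change in at most $k$ coordinates lowers $F$. These are the equilibria when a deviating group pays for the change it causes in the social cost and may make side payments. They are also the local optima of $k$-exchange search. We study the additive price of anarchy
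$$\mathrm{Loss}_k=\max\{F(x)-F^*\mid x\text{ is }k\text{-stable}\}.$$

In the worst case, a bounded loss requires coalitions of size proportional to $N$ (Theorem 1). In a heterogeneous random market, coalitions of constant size suffice. We determine the exponent of $\mathrm{Loss}_k$ and find that the critical size is about half the number of goods (Theorem 3). The mechanism is that coalitions of three or more create a nearly fair price, although nobody announces one (Theorem 2).

A rough count explains the exponent. About $NR$ participants are within $R$ of indifference. Groups of $k-1$ of them can offset a given impact up to an error $(NR)^{-(k-1)/M}$, and the social cost of this error is its square. A participant can therefore be stuck with regret $R$ only if $R\lesssim(NR)^{-2(k-1)/M}$. The total loss is about $NR^2$.

This count is not a proof. A nearly indifferent participant can move in only one direction, which depends on the current profile, and a bad profile may orient all such participants so that they cannot help. Indeed, the count gives the wrong answer for two-action participants and $k=2$. Our main task is to control exponentially many profiles at once, at a density where useful coalitions barely exist.

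The Shapley–Folkman approach to nonconvex problems goes back to Starr [20] and Aubin and Ekeland [2]. Bonnans et al. [6] sharpened the bound of [21], Dubois-Taine and d'Aspremont [10] made related bounds constructive, and Dey and Xu [9] obtained vanishing gaps under smoothness of the individual sets. Liu, Oudjane and Wan [15] construct approximate equilibria of nonconvex aggregative games. For random integer programs, Dyer and Frieze [11] and Borst et al. [7] obtain vanishing gaps by flipping columns of small reduced cost, an idea that we reuse. These results concern the existence or computation of one good solution, whereas we bound every stable one.

The price of anarchy against coalitions was introduced by Andelman, Feldman and Mansour [1]. For exchange economies, Feldman [12] and Goldman and Starr [13] relate optimality within small groups to Pareto optimality under convexity. Mas-Colell [16] shows that coalitions of bounded size enforce approximate competitive equilibrium. To our knowledge, neither the rates nor the threshold found here were known. Our method comes from the study of sum-free subsets of sparse random sets [4, 8, 19] and uses hypergraph containers [3, 18].

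**Outline** Section 2 relates coalitions to prices, and Section 3 states the results. Section 4 proves the upper bounds for random markets, and Section 5 constructs inefficient stable profiles. Section 6 treats the improvement dynamics, and Section 7 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{vol}$ for Lebesgue measure, $f^\star$ for the convex conjugate, and $1_{\mathcal A}^{*m}$ for the $m$-fold convolution of an indicator function. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. In the results on random markets, $N$ is large and implied constants may depend on all other parameters.

## 2 Coalitions and Prices

A *switch* of participant $i$ is a change from an action $x_i$ to another action $x_i'$. We identify it with its cost and impact,
$$z=(c,a)=\big(p_i(x_i')-p_i(x_i),\ g_i(x_i')-g_i(x_i)\big).$$
It is *available* at a profile in which $i$ plays $x_i$. Its *reduced cost* at a price $\nu\in\Re^M$ is $\ell_\nu(z)=c+\nu^Ta$.

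Throughout, $f$ is convex with a $\beta$-Lipschitz gradient. The impacts of all switches lie in a convex body $\mathcal B=-\mathcal B$ of radius $D$.

A profile is *$(k,\varepsilon)$-stable* if no change in at most $k$ coordinates lowers $F$ by more than $\varepsilon$. Given $x$, we write $\mu=\nabla f(G(x))$ for the marginal social cost and set
$$\psi_\nu(y)=f(G(x)+y)-f(G(x))-\nu^Ty.$$
If distinct participants make available switches $z_j$ with total impact $y$, then $F$ changes by
$$\sum_j\ell_\nu(z_j)+\psi_\nu(y),\qquad\text{where}\quad\psi_\nu(y)\le(\mu-\nu)^Ty+\frac\beta2\|y\|^2. \tag{2}$$

The dual function is
$$Q(\nu)=-f^\star(\nu)+\sum_iQ_i(\nu),\qquad Q_i(\nu)=\min_{x_i}\{p_i(x_i)+\nu^Tg_i(x_i)\},$$
and $Q^*\le F^*$ is its supremum. Define the *regrets*
$$r_i(x,\nu)=p_i(x_i)+\nu^Tg_i(x_i)-Q_i(\nu),\qquad r_0(x,\nu)=-\inf_y\psi_\nu(y).$$
Here $r_0$ is the regret of a supplier of the common goods. All regrets are nonnegative, and
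$$F(x)-F^*\le F(x)-Q(\nu)=r_0(x,\nu)+\sum_{i\ge1}r_i(x,\nu). \tag{3}$$
By (2), we have $r_0(x,\nu)\ge\|\mu-\nu\|^2/(2\beta)$. Moreover, a $(1,\varepsilon)$-stable profile satisfies
$$r_0(x,\mu)=0,\qquad r_i(x,\mu)\le\beta D^2/2+\varepsilon\quad(i\ge1). \tag{4}$$

The next lemma is the construction in [21, Theorem 1].

**Lemma 1** *Let $\mu^*$ maximize $Q$. There are a vector $y^*$ with $\nabla f(y^*)=\mu^*$ and a profile $x^0$ of best responses to $\mu^*$ such that $y^*-G(x^0)$ is a sum of $M$ vectors of $\mathcal B$. Moreover, $r_0(x,\mu^*)\le\frac\beta2\|G(x)-y^*\|^2$ for all $x$, and $F^*-Q^*\le\beta M^2D^2/2$.*

*Proof.* Since $0$ is a supergradient of $Q$ at $\mu^*$, some $y^*\in\partial f^\star(\mu^*)$ lies in the sum of the convex hulls of the best-response impacts. By the Shapley–Folkman lemma, all but $M$ summands can be taken to be actual best-response impacts. Give the remaining participants arbitrary best responses. The bound on $r_0$ is the smoothness inequality at $y^*$. The last claim follows from the identity in (3), applied to $x^0$. ■

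## 3 Bounding the Price of Anarchy by Coalition Size

### 3.1 Arbitrary Markets

We begin with a benchmark. Its upper bound uses extreme-point rounding, as in [5].

**Theorem 1 (Worst-Case Loss)** *For $k\le N$, every instance satisfies*
$$\mathrm{Loss}_k\le\beta D^2N\min\{1,M/k\}.$$
*If $k\le N/3$ and $\mathcal B$ is a ball, some instance has loss at least $1/48$ of this bound.*

*Proof.* Let $x$ be $k$-stable. For $k<2M$ the bound follows from (3) and (4).

For $k\ge2M$, let $x^*$ be optimal, and put $a_i=g_i(x_i^*)-g_i(x_i)$ and $\theta=(k-M)/N$. Write $(\theta,\dots,\theta)$ as the mean of a random vertex $u$ of
$$\Big\{u\in[0,1]^N\ \Big|\ \sum_iu_i=k-M,\quad\sum_iu_ia_i=\theta\sum_ia_i\Big\}.$$
A vertex has at most $M+1$ fractional entries, and hence at most $k$ nonzero entries. Given $u$, move each participant to $x_i^*$ independently with probability $u_i$, and call the result $x'$. Stability, smoothness and convexity give
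$$F(x)\le\mathbf EF(x')\le(1-\theta)F(x)+\theta F^*+\beta(M+1)D^2/8.$$
This implies the bound.

For the example, let $f(y)=\frac\beta2\|y\|^2$ and $m=\min\{M,k\}$. Start from a profile with zero costs and impacts, and form $\lfloor N/(3k)\rfloor$ groups. Each group contains one participant with switch $(-\beta D^2/8,-De_j)$ for each $j\le m$. It also contains $2k$ participants with switch $(0,\frac D{2k}\sum_{j\le m}e_j)$. Everyone else has a single action.

A coalition of size at most $k$ changes $F$ by
$$\frac{\beta D^2}2\sum_{j\le m}\big((n_j-t)^2-n_j/4\big)$$
for some integers $n_j\ge0$ and some $t\in[0,1/2]$. This is nonnegative, so the profile is $k$-stable. If everyone switches, $F$ falls by $\lfloor N/(3k)\rfloor m\beta D^2/8\ge\beta D^2Nm/(48k)$. ■

### 3.2 Main Results for Heterogeneous Markets

**Assumption 1** There are $N$ independent random participants with actions $\{0,\dots,q-1\}$, where $q\ge2$. Let $z_i$ be the switch from action $0$ to action $1$. Let $\mathcal A=\kappa\mathcal B$ for some $\kappa\in(1/2,1]$. The following hold with constants independent of $i$ and $N$.

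(a) For every $L>0$ there is $\rho>0$ such that, for all Borel sets $E\subset[-L,L]\times\mathcal A$,
$$\mathbf P\big(z_i\in E,\ \text{ and }\ p_i(j)\ge p_i(0)+L\text{ for all }j\ge2\big)\ge\rho\,\mathrm{vol}(E).$$

(b) Every switch has a bounded density on $\Re\times\mathcal B$.

For example, all costs and impacts may be independent, with Gaussian costs and impacts uniform on a convex body $\mathcal K$. Then $\mathcal B=\mathcal K-\mathcal K$ and $\kappa=3/4$ work. If $q=2$ and $z_i$ has a Gaussian cost and an independent impact uniform on $\mathcal B$, then $\kappa=1$ works.

The natural resolution of a coalition of size $k$ is
$$s=N^{-\frac{k-1}{M+2k-2}},\qquad\text{which satisfies}\qquad(Ns^2)^{k-1}s^M=1. \tag{5}$$

**Theorem 2 (Small Coalitions Create a Price)** *Fix $k\ge3$ and $\beta,\Lambda,\eta>0$. Let $N$ participants satisfy Assumption 1(a). Then w.h.p. the following holds for every convex $\beta$-smooth $f$ and every finite set of further participants whose switches have impacts in $\mathcal B$.*

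*For every $(k,s^2)$-stable profile $x$ with $\|\nabla f(G(x))\|\le\Lambda$, there is a price $\hat\nu$ such that*
$$r_i(x,\hat\nu)\le N^\eta s^2=N^{-\frac{2k-2}{M+2k-2}+\eta}$$
*for $i=0$ and for every participant $i$.*

The further participants may have arbitrary nonconvex action sets, and they may be chosen after the random ones are revealed.

**Theorem 3 (Exponent of the Price of Anarchy)** *Fix $k\ge1$ and $\alpha,\beta,\Lambda,\eta>0$. Let the market consist of $N$ participants satisfying Assumption 1. If $k=2$, assume also that $q=2$ and $\kappa=1$. Put*
$$\gamma=\frac{M+2-2k}{M-2+2k}\quad\text{if }k\ne2,\qquad\gamma=\frac M{M+2}\quad\text{if }k=2.$$
*Then w.h.p., for every convex $\beta$-smooth $f$ whose dual has a maximizer with $\|\mu^*\|\le\Lambda$:*

*(a) Every $(k,s^2)$-stable profile satisfies $F(x)-F^*\le N^{\gamma+\eta}$.*

*(b) If $f$ is $\alpha$-strongly convex, some $k$-stable profile satisfies $F(x)-F^*\ge N^{\gamma-\eta}$.*

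*For $k=2$ and general $q,\kappa$, part (b) holds with $\gamma=(M-2)/(M+2)$.*

### 3.3 The Critical Coalition Size

Some values of $\gamma$ are as follows.

| | $M=1$ | $M=2$ | $M=4$ | $M=8$ |
|---|---|---|---|---|
| $k=1$ | $1$ | $1$ | $1$ | $1$ |
| $k=2$ ($q=2$, $\kappa=1$) | $1/3$ | $1/2$ | $2/3$ | $4/5$ |
| $k=3$ | $-3/5$ | $-1/3$ | $0$ | $1/3$ |
| $k=4$ | $-5/7$ | $-1/2$ | $-1/5$ | $1/7$ |
| $k=6$ | $-9/11$ | $-2/3$ | $-3/7$ | $-1/9$ |

These are exponents of the total loss, without division by $N$. The Shapley–Folkman guarantee for central coordination corresponds to exponent $0$. When $k\ge3$ and $k>M/2+1$, even the worst stable profile of a random market beats that guarantee.

The bound on $\mu^*$ says that prices do not diverge as the market grows. We give an example after Lemma 7.

## 4 Price Formation Without a Coordinator

The proof of Theorem 2 is developed through a series of lemmas. We show that a price with regrets at most $R$ can be replaced by one with regrets at most $R/2$.

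### 4.1 Preliminaries

We use two published results. The first follows from the lower-tail inequality for self-bounding functions [17].

**Lemma 2** *Let $Z$ be a function of independent random variables, and let $m\ge1$. Suppose there are functions $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le mZ$. Then $\mathbf P(Z\le\mathbf EZ/2)\le\exp(-\mathbf EZ/(10m))$.*

The second is the container theorem [18, Corollary 3.6]; see also [3]. Let $\Delta_j$ be the largest number of edges of a hypergraph that contain $j$ given vertices.

**Lemma 3** *For $k\ge2$ and $\varepsilon\in(0,1/2)$ there is $C$ with the following property. Consider a $k$-uniform hypergraph with $V$ vertices and $e>0$ edges. Suppose that $0<\tau<1/C$ and*
$$\Delta_j\le\tau^{j-1}e/(CV)\qquad(2\le j\le k).$$
*Then there is a family of at most $\exp(C\tau V\log(1/\tau))$ vertex sets, each spanning at most $\varepsilon e$ edges, such that every independent set lies in one of them.*

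In each proof below, all prices lie in a ball of constant radius $\Lambda_1$. A *grid price* is a point of $N^{-2}\mathbb Z^M$ in this ball. There are polynomially many, and rounding to a grid price changes reduced costs by $\mathcal O(N^{-2})$. Choose $d>0$ so that $\mathcal A$ contains the ball of radius $2d$ about the origin, and put
$$R_0=\beta D^2/2+2,\qquad L=\Lambda_1D+2R_0.$$

By Assumption 1(a) and independent thinning, we can mark some participants as *helpers* so that
$$\mathbf P(i\text{ is a helper and }z_i\in E)=\rho\,\mathrm{vol}(E)\qquad\text{for }E\subset[-L,L]\times\mathcal A.$$
Every helper has $z_i$ in this box and $p_i(j)\ge p_i(0)+L$ for $j\ge2$. Its *helper switches* are $\pm z_i$. If its regret is at most $R_0$, it plays $0$ or $1$, so exactly one of these switches is available.

The map $(c,a)\mapsto(\ell_\nu(c,a),a)$ preserves volume. Hence helper switches have constant intensity on $\{|\ell_\nu|\le2R_0,\ a\in\mathcal A\}$.

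Given $\nu$, a helper switch is *at level $H$* if $H\le\ell_\nu<2H$. An *$m$-team at level $H$* is a set of $m$ such switches. They necessarily belong to distinct helpers. The impact of a team is the sum of its impacts.

**Lemma 4** *For $m\ge2$ there is $\omega>0$ with the following property. Fix a grid price, a level $H\in[1/N,R_0]$ and a Borel set $U\subset(\kappa+\frac12)\mathcal B$. Put $n=NH$ and $w=\min\{n,n^m\mathrm{vol}(U)\}$. With probability at least $1-e^{-\omega w}$, there are at least $\omega w$ disjoint $m$-teams at level $H$ with impact in $U$.*

*Proof.* Let $u=\mathrm{vol}(U)$. By shrinking $U$, we may assume that $n^mu\le\omega_0n$ for a small constant $\omega_0$.

Since $\kappa+\frac12<2\kappa$, the function $1_{\mathcal A}^{*m}$ lies between positive constants on $U$. A given set of $m$ participants therefore forms a suitable team with probability $\Theta(H^mu)$. Two distinct sets with $j\ge1$ common members both do so with probability $\mathcal O(H^{2m-j}u^2)$, because each has a member outside the other.

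Let $Z$ be the largest number of disjoint suitable teams. Deleting one team from each intersecting pair gives
$$\mathbf EZ\ge\Theta(n^mu)-\mathcal O\big((n^mu)^2/n\big).$$
For small $\omega_0$, this is at least a constant times $w$. Removing a participant lowers $Z$ by at most one, and only the $mZ$ members of a fixed maximum family can lower it. Lemma 2 completes the proof. ■

### 4.2 Stable Sets of Switches Are Nearly Half-Spaces

Let $k\ge3$ and $\Omega=[-2,2]\times\mathcal A$. A point $(t,a)\in\Omega$ will represent a switch with reduced cost $Rt$. Let
$$\mathcal Z=\Big\{(a_1,\dots,a_k)\in\mathcal A^k\ \Big|\ \sum_ja_j=0\Big\},$$
equipped with Lebesgue measure in any $k-1$ of the entries. For $S\subset\Omega$, let $I_\delta(S)$ be the measure of the tuples $(t_j,a_j)_{j\le k}\in S^k$ with $(a_j)\in\mathcal Z$ and $\sum_jt_j\le-(k+1)\delta$. It measures the improving coalitions inside $S$.

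**Lemma 5** *Fix $\delta\in(0,1/2)$. There is a family $\mathcal S$ of Borel subsets of $\Omega$ such that:*

*(a) $\log|\mathcal S|=\mathcal O(Ns^2\log N)$.*

*(b) $I_\delta(S)\le\delta^{k+2}$ for every $S\in\mathcal S$.*

*(c) If $A\subset\Omega$ has no $k$ distinct points with $\sum_jt_j\le-\delta$ and $\|\sum_ja_j\|_\infty\le ks$, then $A$ lies in a member of $\mathcal S$.*

*Proof.* Cut $\Omega$ into $V=\Theta(s^{-M})$ cells by the grid $\delta\mathbb Z\times s\mathbb Z^M$. Let $k$ distinct cells form an edge if they contain a tuple counted by $I_\delta(\Omega)$. The cells met by a set $A$ as in (c) are then independent.

Any $k-1$ cells lie in $\mathcal O(1)$ edges. Thus $e=\mathcal O(V^{k-1})$, $\Delta_j=\mathcal O(V^{k-1-j})$ for $j<k$, and $\Delta_k=1$. Each edge carries measure $\mathcal O(V^{1-k})$. Tuples with two points in one cell have measure $\mathcal O(s^M)$, because $k\ge3$. As $I_\delta(\Omega)>0$, it follows that $e=\Theta(V^{k-1})$.

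Take $\tau=C'V^{-(k-2)/(k-1)}$. The ratio $\Delta_jV/(\tau^{j-1}e)$ is $\mathcal O((\tau V)^{1-j})=o(1)$ for $2\le j<k$, and it is $\mathcal O(C'^{\,1-k})$ for $j=k$. Lemma 3 therefore applies for any fixed $\varepsilon$ if $C'$ is large. Its containers have $I_\delta=\mathcal O(\varepsilon+s^M)$, which gives (b) for small $\varepsilon$. Part (a) follows from $\tau V=\mathcal O(s^{-M/(k-1)})$ and (5). ■

The next lemma is a stability statement for the additive functional equation, in the spirit of Hyers [14]. It explains why coalitions need three members.

**Lemma 6** *Given $h,\varepsilon>0$, the following holds for all small $\delta$. Let $S\subset[-1,2]\times\mathcal A$ be a Borel set with*
$$I_\delta(S)\le\delta^{k+2},\qquad\mathrm{vol}\big(\Omega\setminus(S\cup-S)\big)\le\delta^3.$$
*Then there is $\theta\in\Re^M$ with $|\theta^Ta|\le2$ on $\mathcal A$ and*
$$\mathrm{vol}\{(t,a)\in S\mid t+\theta^Ta\le-h/2\}\le\varepsilon. \tag{6}$$

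*Proof.* We first show that, for a constant $C$ and all $\phi\in L^2(\mathcal A)$,
$$\min_\theta\int_{\mathcal A}(\phi(a)+\theta^Ta)^2\,da\le C\int_{\mathcal Z}\Big(\sum_j\phi(a_j)\Big)^2. \tag{7}$$
The integral on the right equals $k\langle\phi,T\phi\rangle$, where
$$T\phi(a)=1_{\mathcal A}^{*(k-1)}(a)\,\phi(a)+(k-1)\int_{\mathcal A}1_{\mathcal A}^{*(k-2)}(a+b)\,\phi(b)\,db.$$
The multiplier in the first term is continuous and positive on $\mathcal A$. The integral operator has a bounded kernel, so it is compact. Hence $T$ is a nonnegative self-adjoint Fredholm operator, and it is bounded below on the orthogonal complement of its null space.

If $T\phi=0$, then $\phi$ is continuous, since a convolution of two $L^2$ functions is continuous. Thus $\sum_j\phi(a_j)=0$ everywhere on $\mathcal Z$. Tuples with at most three nonzero entries show that $\phi$ is odd and that $\phi(a+b)=\phi(a)+\phi(b)$ whenever $a,b,a+b\in\mathcal A$. So $\phi$ is linear, which proves (7).

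Now let $S_a=\{t\mid(t,a)\in S\}$. Define $\phi(a)\in[-1,2]$ as the least $t$ for which $S_a\cap[-1,t]$ has length $\delta$, and as $2$ if there is no such $t$. Call $a$ *regular* if the fiber of $\Omega\setminus(S\cup-S)$ over $a$ has length less than $\delta$. The irregular points form a symmetric set of volume at most $\delta^2$.

For regular $a$, the set $S_a$ covers all but length $\delta$ of $(1,2]$, so the first case of the definition applies. Each of $S_a$ and $-S_{-a}$ covers at most length $\delta$ of the interval $(-\phi(-a),\phi(a))$. Therefore
$$\phi(a)+\phi(-a)\le3\delta. \tag{8}$$

Consider a tuple of regular points in $\mathcal Z$ with $\sum_j\phi(a_j)\le-(k+1)\delta$. Its fiber contributes at least $\delta^k$ to the integral defining $I_\delta(S)$. Such tuples thus have measure at most $\delta^2$. Applying this to both $(a_j)$ and $(-a_j)$, and using (8), we get
$$\Big|\sum_j\phi(a_j)\Big|\le(4k+1)\delta$$
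outside a subset of $\mathcal Z$ of measure $\mathcal O(\delta^2)$. Since $\phi$ is bounded, (7) gives $\theta$ with $\int(\phi+\theta^Ta)^2=\mathcal O(\delta^2)$. These constants do not depend on $\delta$.

Outside a set of volume $\mathcal O(\delta^2/h^2)$ we have $\phi(a)\ge-\theta^Ta-h/2$. There the fiber of the set in (6) has length at most $\delta$. This proves (6) for small $\delta$.

Finally, suppose that the maximum of $\theta^Ta$ on $\mathcal A$ exceeds $2$ and is attained at $a_0$. Then $\phi+\theta^Ta\ge1/2$ on $\frac78a_0+\frac18\mathcal A$, which is impossible for small $\delta$. ■

### 4.3 Proof of Theorem 2

We may assume that $\eta$ is small. Take $\Lambda_1=\Lambda+\sqrt{R_0}+R_0/d+1$, and let $\omega$ be given by Lemma 4 for $m=k-1$. Choose $\zeta>0$ with
$$\zeta R_0\le d^2,\qquad(2+\beta/2)^2\zeta\le1/2,\qquad4\zeta(1+D/d)\le1.$$
Fix an integer $J>1/\eta$, and put $h=\zeta/(2k(4k)^J)$ and $\varepsilon=\omega h/(5\rho)$. Take $\delta$ from Lemma 6. Take $\mathcal S$ from Lemma 5, and intersect each of its members with $\{t\ge-1\}$.

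We consider the scales $R=2^{-i}R_0\ge N^\eta s^2$, with $i\ge0$. At scale $R$, put $H_j=(4k)^jhR$ and $n_j=NH_j$ for $0\le j\le J$. A *cube* is a cube of the grid $s\mathbb Z^M$ that meets $\mathcal B$.

W.h.p. the following hold for all grid prices and all scales. In (i) and (ii), switches are written as $(\ell_\nu/R,a)$.

(i) If $S\in\mathcal S$ and $\Omega\setminus(S\cup-S)$ contains no helper switch, then this set has volume at most $\delta^3$.

(ii) For every $S\in\mathcal S$ to which Lemma 6 applies, fix its vector $\theta$. The set in (6) contains switches of at most $4\rho\varepsilon NR$ helpers.

(iii) For each $j$, every union of $u$ cubes contains the impacts of at least $\omega\min\{n_j,n_j^{k-1}s^Mu\}$ disjoint $(k-1)$-teams at level $H_j$.

(iv) For each $j$, every cube contains the impacts of at most $(1+n_js^M)\log^2N$ helper switches at level $H_j$.

To justify these, note that for a fixed $S$ the binomial tail bounds for (i) and (ii) are exponentially small in $NR\ge N^{1+\eta}s^2$. This dominates $\log|\mathcal S|$. Statement (iv) is also a binomial tail bound. For (iii), relation (5) gives
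$$n_j^{k-1}s^M\ge(hN^\eta)^{k-1},\qquad n_j\ge hN^{\eta+M/(M+2k-2)}. \tag{9}$$
There are $N^{\mathcal O(u)}$ unions of $u$ cubes. By (9), Lemma 4 permits a union bound over all $u\le\lceil n_j^{2-k}s^{-M}\rceil$. Every larger union contains one of this size.

These events concern only the helpers, and the rest of the proof is deterministic. Let $x$ be as in the theorem. Consider the statement
$$\mathrm P(R):\quad\text{some grid price }\nu\text{ has }\|\nu-\mu\|\le\sqrt R\text{ and }r_i(x,\nu)\le R\text{ for all }i\ge1.$$
By (4), $\mathrm P(R_0)$ holds. Assume $\mathrm P(R)$ at a scale $R\ge N^\eta s^2$. By (2) and stability, we have the following fact.

$(*)$ At any price within $\mathcal O(\sqrt R)$ of $\mu$, available switches of at most $k$ distinct participants with total impact $\mathcal O(s)$ have total reduced cost at least $-o(R)$.

**Step 1: a better price for most helpers.** Let $A\subset\Omega$ be the set of available helper switches in the coordinates $(\ell_\nu/R,a)$. They satisfy $t\ge-1$. By $(*)$ and Lemma 5(c), $A$ lies in some $S\in\mathcal S$.

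Every helper switch in $\Omega$ belongs to $A\cup-A$. By (i), Lemma 6 applies to $S$. Let $\nu'$ be a grid price nearest to $\nu+R\theta$. Since $\|\theta\|\le1/d$, fact $(*)$ applies to $\nu'$.

Levels now refer to $\nu'$. Let $b_j$ be the number of unavailable helper switches at level $H_j$. The opposite of such a switch is available and has reduced cost at most $-H_j$.

For $j=0$, this opposite switch satisfies $t+\theta^Ta\le-h/2$. In particular $-1\le t\le2$, so it lies in $A$. By (ii),
$$b_0\le4\rho\varepsilon NR<\omega n_0. \tag{10}$$

**Step 2: no exceptions at a higher level.** Suppose that $b_{j+1}\ge1$. Let $U$ be the union of the cubes that contain the impacts of the unavailable switches at level $H_{j+1}$.

Every $(k-1)$-team at level $H_j$ with impact in $U$ must contain an unavailable switch. Otherwise, add to it the opposite of an unavailable switch at level $H_{j+1}$ from the same cube. The resulting $k$ switches belong to distinct helpers and have total impact $\mathcal O(s)$. Their total reduced cost is at most $2(k-1)H_j-4kH_j\le-hR$, contradicting $(*)$.

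By (iii) and (iv), we obtain
$$b_j\ge\omega\min\Big\{n_j,\ \frac{n_j^{k-1}s^M\,b_{j+1}}{(1+4kn_js^M)\log^2N}\Big\}\ge\min\{\omega n_0,\ N^\eta b_{j+1}\}.$$
The last inequality uses (9) and $k\ge3$. If $b_J\ge1$, iteration gives $b_0\ge\min\{\omega n_0,N^{\eta J}\}$. This contradicts (10), because $b_0\le N<N^{\eta J}$.

Thus every helper switch at level $H_J$ is available. By (iii), every cube contains the impacts of two disjoint available $(k-1)$-teams. Each has total reduced cost at most $2kH_J=\zeta R$.

**Step 3: a better price for everyone.** Take any available switch $z=(c,a)$ of any participant. One of the two teams for the cube containing $-a$ avoids this participant. Applying $(*)$ to $z$ and that team gives
$$r_i(x,\nu')\le2\zeta R\qquad(i\ge1). \tag{11}$$

Next, let $\|y\|\le d$. Let $v$ be a unit vector in the direction of $\nabla\psi_{\nu'}(y)$, chosen arbitrarily if this gradient vanishes. The cube containing $y-\sqrt M\,sv$ contains the impact $y'$ of one of our teams. We have $\|y'-y\|\le2\sqrt M\,s$ and $v^T(y'-y)\le0$. Smoothness gives $\psi_{\nu'}(y')\le\psi_{\nu'}(y)+2\beta Ms^2$, while stability gives $\psi_{\nu'}(y')\ge-\zeta R-s^2$. Hence
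$$\psi_{\nu'}(y)\ge-2\zeta R\qquad(\|y\|\le d). \tag{12}$$

Take $y$ of length $\sqrt{\zeta R}$ in the direction of $\nu'-\mu$. Then (2) and (12) give
$$\|\mu-\nu'\|\le(2+\beta/2)\sqrt{\zeta R}\le\sqrt{R/2}.$$
Together with (11), this proves $\mathrm P(R/2)$.

**Step 4: the supplier.** By induction, (11) and (12) hold at the last scale, where $R<2N^\eta s^2$. Since $\psi_{\nu'}$ is convex and vanishes at $0$, (12) implies
$$\psi_{\nu'}(y)\ge-2\zeta R(1+\|y\|/d)\qquad\text{for all }y.$$
The right side is concave, so an affine function $\xi_0+\xi^Ty$ lies between the two sides. Necessarily $\xi_0\ge-2\zeta R$ and $\|\xi\|\le2\zeta R/d$.

At $\hat\nu=\nu'+\xi$ we therefore have $r_0\le2\zeta R$ and $r_i\le2\zeta R(1+D/d)$. All these regrets are at most $R/2\le N^\eta s^2$. ■

### 4.4 Proof of Theorem 3(a)

We first show that the relevant prices are bounded.

**Lemma 7** *Under Assumption 1(a), there is $\omega_1>0$ such that w.h.p. the following holds. If $\|\bar\mu\|\le\Lambda$ and $\xi$ is a supergradient of $Q$ at $\bar\mu$, then for all $\nu$,*
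$$Q(\nu)\le Q(\bar\mu)+\xi^T(\nu-\bar\mu)-\omega_1N\|\nu\|+\mathcal O(N).$$

*Proof.* Split $\xi$ into supergradients of the terms of $Q$. Each term lies below its tangent.

Apply Assumption 1(a) with $L'=2\Lambda D+2$. For each of the $2M$ points $\pm de_j$, w.h.p. a constant fraction of participants have the following properties: $z_i=(c_i,a_i)$ has $c_i\in[L'/2,L']$, the impact $a_i$ is within $d/(2\sqrt M)$ of that point, and $p_i(l)\ge p_i(0)+L'$ for $l\ge2$.

For these participants, action $0$ is the unique best response to $\bar\mu$. Hence $Q_i(\nu)$ is at most its tangent plus $c_i+\nu^Ta_i$. In one of the $2M$ groups, every member has $\nu^Ta_i\le-d\|\nu\|/(2\sqrt M)$. Summing over that group proves the claim. ■

For example, let the $g_i$ be uniformly bounded, and let $f(y)=\frac\beta2\|y-\bar y\|^2$, where $\bar y$ is the expected total best-response impact at a fixed price $\bar\mu$. Then $\xi=o(N)$ w.h.p., so Lemma 7 shows that $\mu^*$ is bounded.

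Now let $x$ be $(k,s^2)$-stable. By (3) and (4), we have $F(x)-Q(\mu)=\mathcal O(N)$. This settles $k=1$. It also gives $Q(\mu)\ge Q^*-\mathcal O(N)$, so Lemma 7 with $\bar\mu=\mu^*$ and $\xi=0$ shows that $\|\mu\|=\mathcal O(1)$.

Suppose that all regrets at some price $\hat\nu$, including $r_0$, are at most a given $\varepsilon\in[s^2,1]$. Then $\hat\nu$ is bounded. A participant with positive regret has a switch with $|\ell_{\hat\nu}|\le\varepsilon$. By Assumption 1(b) and a union bound over grid prices, w.h.p. there are $\mathcal O(N\varepsilon)$ such participants. Thus (3) gives
$$F(x)-F^*=\mathcal O(N\varepsilon^2). \tag{13}$$
For $k\ge3$, Theorem 2 supplies $\varepsilon=N^{\eta/3}s^2$. Since $Ns^4=N^\gamma$, the claim follows.

For $k=2$, put $\sigma=s\log N$. Consider the sets
$$\{\ell_0\le\ell_\mu\le\ell_0+\sigma^2,\quad a\in a_0+\sigma\mathcal B\},\qquad\text{with }|\ell_0|\le R_0,\quad a_0+\sigma\mathcal B\subset\mathcal B.$$
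W.h.p. each contains a helper switch. Indeed, each contains one of polynomially many such sets of half the size, and the expected number of helper switches in those is of order $\log^{M+2}N$.

Let $z=(c,a)$ be available, with $\ell_\mu(z)<0$ and $a\in u\mathcal B$ for some $u\in[2\sigma,1]$. Put $K=9\beta D^2/2+2$. Choose a helper switch $z'=(c',a')$ with
$$a'\in(1-2\sigma/u)a+\sigma\mathcal B\subset(u-\sigma)\mathcal B,\qquad K\sigma^2\le\ell_\mu(z')-\ell_\mu(z)\le(K+1)\sigma^2.$$
If $z'=-z$, then $\ell_\mu(z)\ge-\mathcal O(\sigma^2)$. Otherwise $z'$ belongs to another participant. Since $\|a-a'\|\le3D\sigma$, the pair $z,-z'$ would violate stability by (2). So $z'$ is available, and we may repeat the argument with $z'$.

Within $1/\sigma$ steps, we reach a switch of reduced cost at least $-\mathcal O(\sigma^2)$ or a switch with impact in $2\sigma\mathcal B$. In the second case, stability gives the same bound. The initial reduced cost was therefore at least $-\mathcal O(\sigma)$. We apply (13) with $\hat\nu=\mu$ and $\varepsilon=\mathcal O(\sigma)$, and obtain a loss of $\mathcal O(N^{M/(M+2)}\log^2N)$. ■

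## 5 Price of Anarchy With Limited Coordination

We prove Theorem 3(b). Let $f$ be $\alpha$-strongly convex. Fix $\eta>0$ with $3\eta<M/(M+2k-2)$, and put
$$\sigma=sN^{-\eta},\qquad H=\sigma^2/\log N,\qquad n=NH.$$
By (5), we have $N\sigma^2\ge N^\eta$ and $(N\sigma^2)^{k-1}\sigma^M\le N^{-\eta}$.

### 5.1 Mistakes That No Coalition Can Correct

Fix a grid price $\nu$. A nonempty set of at most $k$ switches of distinct participants is *tight* if each has $|\ell_\nu|\le\sigma^2$ and their total impact has norm at most $\sigma$. A participant is *linked* if one of its switches is in a tight set.

**Lemma 8** *There are constants $m$ and $\omega>0$ such that w.h.p., for every grid price:*

*(a) The number of linked participants is $o(n)$.*

*(b) The total impact of every tight set has norm at least $N^{-k-1}$.*

*(c) For any list of at most $\omega n/(2m)$ vectors of $\mathcal B$, one can successively choose disjoint $m$-teams at level $H$ whose impacts match these vectors within $\mathcal O(N^{-k-3})$. No member of these teams is linked.*

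*Proof.* (a) Let $X$ be the number of linked participants, and fix an integer $j$. Cover a $j$-tuple of linked participants by a minimal family of tight sets. Suppose it has $e\le j$ sets and involves $v\le ke$ participants. By minimality, each set has a participant that belongs to no other set.

There are $\mathcal O(N^v)$ such patterns. Exposing those $e$ participants last shows that each pattern has probability $\mathcal O(\sigma^{2v}\sigma^{Me})$. Therefore
$$\mathbf EX^j=\mathcal O\big((1+(N\sigma^2)^k\sigma^M)^j\big)=\mathcal O\big((N^{1-\eta}\sigma^2)^j\big).$$
For large $j$, Markov's inequality gives $X\le N^{1-\eta/2}\sigma^2=o(n)$ for all grid prices w.h.p.

(b) Switches in tight sets have $|c|\le L$. The probability that at most $k$ such switches of distinct participants have total impact shorter than $N^{-k-1}$ is $\mathcal O(N^{k-(k+1)M})=o(1)$.

(c) Choose $m\ge2$ with $n^{m-1}\ge N^{(k+3)M}$. By Lemma 4, w.h.p. every grid cube of side $N^{-k-3}$ that meets $\mathcal B$ contains the impacts of $\omega n$ disjoint teams. Choose teams greedily. At most $\omega n/2+o(n)$ helpers are ever used or linked, so a choice always remains. ■

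Take $x^0$ and $y^*$ from Lemma 1, and let $\nu$ be a grid price nearest to $\mu^*$. Every helper switch at level $H$ has $\ell_{\mu^*}\in[H/2,3H]$ and is available at $x^0$.

Use Lemma 8(c) to match the $M$ vectors whose sum is $y^*-G(x^0)$. Making these switches gives a profile $x^1$. Then make the switches of $\lfloor\omega n/(4m)\rfloor$ further teams, each matching the zero vector, to obtain $x^2$. Both aggregates are within $\mathcal O(N^{-k-2})$ of $y^*$.

We claim that $x^2$ is $k$-stable. Its available switches have $\ell_{\mu^*}\ge-3H$, and those of linked participants have $\ell_{\mu^*}\ge0$. By strong convexity, a coalition with total impact $y$ changes $F$ by at least
$$\sum_j\ell_{\mu^*}(z_j)-\mathcal O(N^{-k-2})\|y\|+\frac\alpha2\|y\|^2. \tag{14}$$
There are three cases.

- If $\|y\|>\sigma$, the quadratic term dominates, because $H=o(\sigma^2)$.
- If $\|y\|\le\sigma$ and some switch has $|\ell_\nu|>\sigma^2$, then that reduced cost is positive. Thus (14) is at least $(1-o(1))\sigma^2$.
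- Otherwise the switches form a tight set. Their reduced costs at $\mu^*$ are nonnegative, and Lemma 8(b) makes (14) positive.

This proves the claim. By (3) and Lemma 1,
$$F(x^2)-F^*\ge F(x^2)-F(x^1)\ge\Big\lfloor\frac{\omega n}{4m}\Big\rfloor\frac{mH}2-\mathcal O(N^{-2k-4}).$$
The right side has order $NH^2=N^{1-4\eta}s^4/\log^2N$. Since $\eta$ is arbitrarily small, this proves the lower bound with exponent $(M+2-2k)/(M-2+2k)$ for every $k$.

### 5.2 Why Pairs Do Worse

Let $k=q=2$ and $\kappa=1$. Pairs compare only nearly opposite impacts, so they cannot detect a slowly varying nonlinear price.

Fix an odd $1$-Lipschitz function $\phi_0$ that vanishes near the origin but not on all of $\mathcal B$. Put $\lambda=\sigma/\log^2N$ and $\phi=\lambda\phi_0$. Form a *modified market* in which each switch $(c,a)$ costs $c+\phi(a)$. This is consistent because $\phi$ is odd.

The modified market satisfies Assumption 1 with constants independent of $N$. Its dual function differs from $Q$ by at most $N$, so its optimal multiplier $\tilde\mu$ is bounded by Lemma 7. Apply Lemmas 1 and 8 to the modified market, with $\nu$ a grid price nearest to $\tilde\mu$. Below, $\ell$ always denotes an original reduced cost.

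Form a graph on the switches with $|\ell_\nu+\phi|\le\sigma^2$, joining two when their impacts are within $\sigma$. For a large constant $m_0$, w.h.p. every component has fewer than $m_0$ vertices. Otherwise, some ball of radius $2m_0\sigma$ centered on a fine grid would contain such switches of at least $m_0/2$ participants. For a fixed ball and price, this has probability $\mathcal O((N\sigma^{M+2})^{m_0/2})=\mathcal O(N^{-\eta m_0/2})$, and a union bound applies.

Let $\hat\phi(z)$ be the average of $\phi$ over the component of $z$. It is odd, and $|\hat\phi-\phi|\le m_0\lambda\sigma\le H$. It also sums to zero over every tight set. For a tight pair $z,z'$, this holds because $z$ and $-z'$ are adjacent. For a tight singleton, it holds because $\phi$ vanishes near the origin.

Start from the best-response profile of the modified market. Give each linked participant the action whose available switch has $\ell_{\tilde\mu}+\hat\phi\ge0$. The aggregate now differs from $y^*$ by a sum of $M+o(n)$ vectors of $\mathcal B$. Repair this difference by Lemma 8(c), and call the result $x$.

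The profile $x$ is $2$-stable in the original market. To see this, use (14) with $\tilde\mu$ in place of $\mu^*$. Every available switch has $\ell_{\tilde\mu}+\phi\ge-3H$. For at most two switches, oddness gives $\sum_j\phi(a_j)\le\lambda\|y\|$. Since $\lambda=o(\sigma)$, the first two cases above go through for the modified reduced costs. For a tight set,
$$\sum_j\ell_{\tilde\mu}(z_j)=\sum_j(\ell_{\tilde\mu}+\hat\phi)(z_j)\ge0,$$
so the third case holds as well.

It remains to estimate the loss. For every $\theta$, the function $\phi_0(a)-\theta^Ta$ is odd and $(1+\|\theta\|)$-Lipschitz. Its maximum on $\mathcal B$ is at least a constant times $1+\|\theta\|$, because $\phi_0$ and the coordinate functions are linearly independent. Hence there is $\omega_2>0$, independent of $\theta$, such that
$$\mathcal B_\theta=\{a\in\mathcal B\mid\phi_0(a)-\theta^Ta\ge3\omega_2\}$$
has volume at least $\omega_2$.

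Let $\nu^*$ be a grid price nearest to $\mu^*$, and put $\theta=(\nu^*-\nu)/\lambda$. W.h.p., for all pairs of grid prices, at least a constant times $N\lambda$ participants have a switch with
$$a\in\mathcal B_\theta,\qquad\omega_2\lambda\le\ell_\nu+\phi\le2\omega_2\lambda.$$
These switches are available at $x$, since their opposites have $\ell_{\tilde\mu}+\phi<-3H$. They also satisfy $\ell_{\nu^*}\le-\omega_2\lambda$.

By (3), $F(x)-Q^*$ is therefore at least a constant times
$$N\lambda^2=N^{M/(M+2)-2\eta}/\log^4N.$$
Lemma 1 gives $F^*-Q^*=\mathcal O(1)$. This completes the proof of Theorem 3. ■

## 6 Dynamic Convergence by Small Coalitions

The upper bounds allow a tolerance $s^2$ in the definition of stability. This yields a polynomial bound for a procedure that uses no posted prices.

---

**Algorithm 1** Improvement by Small Coalitions

1. Each participant starts at an action of least private cost.
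2. While some group of at most $k$ participants can lower $F$ by more than $s^2$, let any such group do so.

---

**Theorem 4** *Under the assumptions of Theorem 3(a), w.h.p. every run of Algorithm 1 stops after $\mathcal O(N^3)$ moves, at a profile with $F(x)-F^*\le N^{\gamma+\eta}$.*

*Proof.* Initially $r_i(x,\mu^*)\le\Lambda D$ for $i\ge1$, and $r_0(x,\mu^*)=\mathcal O(N^2)$ by Lemma 1. By (3), the initial loss is $\mathcal O(N^2)$. Each move gains more than $s^2\ge1/N$. The final profile is $(k,s^2)$-stable, so Theorem 3(a) applies. ■

## 7 Concluding Remarks

We have measured coordination by the number of participants who can act together. In the worst case, a bounded loss requires coalitions that contain a constant fraction of the market. Under the hypotheses of Theorem 3, any fixed size $k\ge3$ above $M/2+1$ makes the total loss vanish, while any size below $M/2+1$ leaves a polynomially large loss.

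Our rates are determined up to factors $N^{o(1)}$. In particular, we do not decide whether the loss is bounded when $k=M/2+1\ge3$. The exact exponent for pairs of participants with three or more actions also remains open. Other natural questions concern hard coupling constraints and markets in which $M$ grows with $N$.
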